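# The Cost of Edge Shapes: A Validation Dichotomy for Hereditary Classes of Bounded-Width Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape language ProGS extends the core of SHACL with shapes for edges, and validation is NP-complete for both languages. We show that the two come apart on restricted data, unless P = NP. We fix the set of shapes and consider property graphs whose edges all have the same label, carry no properties, and form a partial order of bounded width. Without references to edge shapes, and hence for the SHACL core, validation then takes polynomial time. With such references, a dichotomy holds for every class of these orders that is closed under suborders. If the class has bounded clique-width, validation remains polynomial. Otherwise it is NP-hard for a fixed set of four shapes, under reductions with polynomial advice. On the orders of width at most two the problem is NP-complete under ordinary reductions, and excluding any one of these orders as a suborder makes it polynomial. The lower bound rests on a structure theorem: in bounded width, large clique-width forces a large grid-like suborder that a single edge shape can decode.

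**Keywords:** Property Graphs · Graph Validation · SHACL · Clique-Width

## 1 Introduction

Edges in property graphs have identities, so a shape language can assign shapes to them. Seifer, Lämmel and Staab [22] introduced ProGS for this purpose. They proved that its validation problem is NP-complete, as it is for recursive SHACL [6], and concluded that the added constructs do not raise the complexity.

This comparison concerns arbitrary graphs, where SHACL is already hard. A stronger guarantee would be that ProGS stays tractable on data for which SHACL is tractable. We determine how far such a guarantee extends for one natural kind of data. Consider the revisions of a document that is edited on $w$ branches, or the events of $w$ communicating processes, with an edge from $u$ to $v$ whenever $u$ precedes $v$. These graphs are partial orders of width at most $w$.

As an example, take two branches $a_1<a_2<a_3$ and $b_1<b_2<b_3$, where $a_q<b_r$ exactly if $q\le r$. Let an edge shape *link* be freely assignable. Require that each $a_q$ has exactly one link to the second branch, and that each $b_r$ has exactly one link from the first. Then $a_3$ must be linked to $b_3$, hence $a_2$ to $b_2$, hence $a_1$ to $b_1$. The edge shape has extracted a sparse relation from a dense one. Node shapes alone only count nodes in initial and final segments of the branches. Our main result is that, for hereditary classes of bounded width, this mechanism extracts arbitrarily large grids whenever the clique-width is unbounded.

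*Contributions.* Let $\mathcal C$ be a hereditary class of finite orders of width at most $w$. Edges are uniformly labelled and have no properties, while nodes may have any labels and properties. We assume throughout that value predicates and comparisons take polynomial time.

1. Every fixed set of shapes without references to edge shapes can be validated on $\mathcal C$ in polynomial time (Theorem 2).
2. If $\mathcal C$ has bounded clique-width, the same holds for every fixed set of ProGS shapes (Theorem 3).
3. Otherwise, validation against four shapes that depend only on $w$ is NP-hard under reductions with polynomial advice (Theorem 4). No assumption on the growth of the clique-width is needed.
4. On all orders of width at most two, validation against these shapes is NP-complete. On every proper hereditary subclass, it is polynomial for every fixed set of shapes (Corollary 2).

We also show that validation is W[1]-hard on linear orders when the set of shapes is the parameter (Proposition 2). The main technical step is the structure theorem behind item 3 (Theorem 1).

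*Outline.* Section 2 recalls ProGS and defines order graphs. Section 3 introduces staircases, the suborders that cause hardness. Section 4 proves the upper and lower bounds. Section 5 discusses related work, and Section 6 concludes. Appendix A proves the structure theorem.

## 2 Foundations

### 2.1 Definition of Shapes

A property graph is a finite directed multigraph whose nodes and edges have identifiers, sets of labels, and properties. A path expression $p$ is a regular expression over edge labels and their inverses. We write $p(v)$ for the set of nodes reached from $v$ by a walk that matches $p$. The node constraints $\phi$ and edge constraints $\psi$ of ProGS [22] are

$$\phi ::= \alpha \mid s_N \mid \neg\phi \mid \phi\wedge\phi \mid\ \geqslant_h p.\phi \mid\ \geqslant_h^{\rightarrow}\psi \mid\ \geqslant_h^{\leftarrow}\psi,$$

$$\psi ::= \beta \mid s_E \mid \neg\psi \mid \psi\wedge\psi \mid\ \Leftarrow\phi \mid\ \Rightarrow\phi .$$

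Here $s_N$ and $s_E$ are names of node and edge shapes. The symbols $\alpha$ and $\beta$ stand for the remaining constructs, which we call *static tests*: $\top$, identifiers, labels, number restrictions on property values, and comparisons. Their values are Boolean and depend on the graph alone. A static test on an edge sees only the identifier, labels and properties of that edge. We assume that static tests take polynomial time, as membership in NP also requires.

A shape $\langle s,\text{constraint},\text{target}\rangle$ applies either to nodes or to edges. Its target selects elements by identifier, label or property, and the target $\bot$ selects none. An *assignment* gives every shape name a value in $\{0,\frac12,1\}$ at every node or edge, respectively. Constraints are then evaluated as follows.

- Negation maps $x$ to $1-x$, and conjunction is the minimum.
- $\Leftarrow\phi$ and $\Rightarrow\phi$ take the value of $\phi$ at the source and at the destination of the edge.
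- At a node $v$, the three counting constraints range over $p(v)$, the outgoing edges and the incoming edges, respectively. The value is $1$ if the argument has value $1$ on at least $h$ of these objects. It is $0$ if the argument is nonzero on fewer than $h$ of them, and $\frac12$ otherwise.

**Definition 1 (Conformance [22]).** An assignment is *strictly faithful* if every shape name has the value of its constraint everywhere, and has value $1$ on its targets. A graph *conforms* to a set of shapes $S$ if it has a strictly faithful assignment.

We use the usual abbreviation $\vee$, as well as $\exists^{\rightarrow}\psi$ for $\geqslant_1^{\rightarrow}\psi$ and $\forall^{\rightarrow}\psi$ for $\neg\exists^{\rightarrow}\neg\psi$, and likewise for $\leftarrow$. We say that $S$ has *no references to edge shapes* if no name $s_E$ occurs inside a constraint. This covers the SHACL core of [6], which is a fragment of ProGS with node shapes only.

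### 2.2 Definition of Order Graphs

An *order* is a strict partial order, finite unless stated otherwise. Suborders are always induced. A class of orders is *hereditary* if it is closed under isomorphism and suborders. The *width* of an order is the largest size of an antichain. By Dilworth's theorem, an order of width at most $w$ can be partitioned into chains $C_1,\dots,C_w$, and such a partition can be found in polynomial time. A pair $a<b$ is a *cover pair* if no element lies strictly between $a$ and $b$. These pairs are the edges of the undirected *cover graph*.

**Definition 2 (Order Graph).** An *order graph* over an order $P$ is a property graph with node set $P$ that has one edge from $u$ to $v$ for each pair $u<v$, and no other edges. Every edge has the single label *precedes* and no properties. Node labels and node properties are arbitrary.

The uniform edge label matters, since with free edge labels even a chain can encode any graph.

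**Definition 3 (Validation).** For a class $\mathcal C$ of orders and a fixed set of shapes $S$, the problem $\mathrm{VALID}(\mathcal C,S)$ asks whether a given graph conforms to $S$. The input is promised to be an order graph over a member of $\mathcal C$.

### 2.3 Width Parameters

The clique-width of an order is that of the directed graph of its relation $<$. For a set $X$ of nodes, two nodes of $X$ are in the same *class of $X$* if they have the same in-neighbours and the same out-neighbours outside $X$. We use clique-width and treewidth only through three known facts.

- **(F1)** For every $\kappa$ there are a constant $\kappa'$ and a polynomial-time algorithm as follows. Given a directed graph of clique-width at most $\kappa$, it splits the node set recursively into two parts, down to singletons, so that every set that occurs has at most $\kappa'$ classes [17, 21].
- **(F2)** If the cover graphs of a class of orders have bounded treewidth, then the orders have bounded clique-width. Indeed, directed graphs of bounded treewidth have bounded clique-width, and monadic second-order transductions such as transitive closure preserve this property [7].
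- **(F3)** A graph of treewidth at least $2n$ has a set $W$ of $n$ vertices such that any two subsets of $W$ of the same size $r$ are joined by $r$ vertex-disjoint paths [9].

## 3 Staircases in Orders

In this section, every order comes with a partition into chains $C_1,\dots,C_w$.

**Definition 4 (Staircase).** A *$(k,m)$-staircase* consists of $m$ disjoint *columns* $x^t_1<\dots<x^t_k$, for $1\le t\le m$, with the following properties.

- **(S1)** Every column lies in one of the chains, and consecutive columns lie in different chains. Of any two columns in the same chain, one lies entirely below the other.
- **(S2)** Any two consecutive columns form a *step*: they can be named $a_1<\dots<a_k$ (the *lower* column) and $b_1<\dots<b_k$ (the *upper* column) so that $a_q<b_r$ if and only if $q\le r$.

The elements $x^1_q,\dots,x^m_q$ form *row* $q$. Steps may point in either direction, and further comparabilities are allowed.

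**Example 1.** Let $U_{k,m}$ consist of the pairs $(t,q)$ with $1\le t\le m$ and $1\le q\le k$. Put $(t,q)<(t',r)$ if

$$t'\ge t+2,\qquad\text{or}\quad t'=t+1 \text{ and } q\le r,\qquad\text{or}\quad t'=t\text{ and }q<r .$$

This is an order. The odd columns form one chain and the even columns another, and with this partition $U_{k,m}$ is a $(k,m)$-staircase.

Staircases are unavoidable in orders of bounded width and large clique-width.

**Theorem 1.** *For all $w,k,m$ there is a number $\tau$ such that every order that is partitioned into $w$ chains, and whose cover graph has treewidth at least $\tau$, contains a $(k,m)$-staircase.*

The proof is in Appendix A. By (F2), a class of bounded width and unbounded clique-width therefore has members with $(k,m)$-staircases for all $k$ and $m$. These members may be huge. In a hereditary class, however, the staircase is itself a member, and it has only $km$ elements.

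We next show that counting constraints determine a grid inside a staircase. Take a $(k+1,m)$-staircase with rows $0,\dots,k$, and let $Q$ be the suborder on rows $1,\dots,k$. The *grid pairs* of $Q$ are

- the *vertical* pairs $(x^t_q,x^t_{q+1})$ for $1\le q<k$, and
- the *horizontal* pairs $(a_q,b_q)$ of every step, for $1\le q\le k$.

Let $M_{ij}$ be the set of grid pairs in $C_i\times C_j$. Let $A_{ij}$ and $B_{ij}$ be the sets of their first and second components.

**Lemma 1.** *$M_{ij}$ is a bijection from $A_{ij}$ to $B_{ij}$. It is the only such bijection that maps every element to a larger one.*

*Proof.* The pairs in $M_{ij}$ are vertical if $i=j$ and horizontal otherwise. We claim that for $(a,b)\in M_{ij}$, the element $b$ is the least element of $Q\cap C_j$ above $a$. For vertical pairs this follows from (S1). For a horizontal pair $(a_q,b_q)$, (S1) shows that every element of $Q\cap C_j$ below $b_q$ is at most $b_{q-1}$, and (S2) gives $a_q\not<b_{q-1}$. This proves the claim, so $M_{ij}$ is a function.

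It is clearly injective if $i=j$. For $i\ne j$, suppose that $(a_q,b_q)$ and $(a'_q,b_q)$ come from two different steps. We may assume that the column of $a_q$ lies below that of $a'_q$. Then $a_q<a'_0<b_0$, which contradicts (S2) because $q\ge1$.

Finally, let $\pi:A_{ij}\to B_{ij}$ be a bijection with $a<\pi(a)$ for all $a$. The claim gives $\pi(a)\ge M_{ij}(a)$ for all $a$. Both maps are bijections onto the same finite chain, so they are equal. ∎

For width two, the staircases can be identified completely. The following is the analogue for orders of results on bipartite permutation graphs [19, 20].

**Proposition 1.** *A hereditary class of orders of width at most two with unbounded clique-width contains all orders of width at most two.*

*Proof.* We first show that the class contains every $U_{k,m}$. By (F2) and Theorem 1, some member has a $(k+1,m+1)$-staircase with respect to two chains. Its columns alternate between the chains.

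No column is the lower column of two steps. Otherwise, call it $a$, and let its neighbour $b$ lie below its neighbour $b'$. Then $a_{k+1}<b_{k+1}<b'_1$, contradicting (S2). Dually, no column is the upper column of two steps. After reversing the numbering if necessary, column $t$ is thus the lower column of its step with column $t+1$.

Now $x^t_1<x^{t+2}_1$, so column $t$ lies entirely below column $t+2$. As $x^{t+2}_1<x^{t+3}_1$, it also lies below column $t+3$, and hence below all later columns. The only comparabilities not yet determined are of the form $x^{t+1}_r<x^t_q$. For $t\ge 2$ this implies $x^{t-1}_{k+1}<x^t_q$, so $q=k+1$. Deleting the first column and the last row therefore leaves $U_{k,m}$.

It remains to embed an arbitrary order $P$ of width at most two into some $U_{k,m}$. We remove chains $L_1,L_2,\dots$ from $P$ so that the removed part is always downward closed. Let $L_1$ consist of one minimal element. Given $L_t$, let $L_{t+1}$ be the set of remaining elements that are incomparable with $\max L_t$. This is a chain because $P$ has width at most two, and it is downward closed among the remaining elements. If it is empty, take one minimal remaining element instead. In both cases, everything left afterwards lies above all of $L_t$.

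For $y\in L_{t+1}$, the elements of $L_t$ below $y$ form an initial segment that grows with $y$. Proceeding chain by chain, we can thus choose rationals $\nu(y)$, increasing along each $L_t$, such that for $x\in L_t$ and $y\in L_{t+1}$ we have $x<y$ exactly if $\nu(x)\le\nu(y)$. After the rationals are replaced by their ranks, the map that sends $y\in L_t$ to $(t,\nu(y))$ is the required embedding. ∎

## 4 Complexity

### 4.1 Upper Bounds

We first restate conformance as a colouring problem. Fix $S$ and $w$, and let $\theta\ge1$ bound all numbers $h$ in the counting constraints of $S$. To *cap* a number is to replace it by its minimum with $\theta$.

A *node type* gives a truth value to every node shape name and every node constraint in $S$, including subconstraints. *Edge types* are defined likewise. By induction on constraints, a graph conforms exactly if its nodes and edges can be given types that obey the evaluation rule of each constraint and the conditions of Definition 1.

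A *colour* consists of three parts:

- a node type;
- a capped count for each edge type and each direction;
- marks saying whether the node is the source or the destination of each edge whose identifier occurs in $S$.

The number of colours depends only on $S$. An order graph conforms if and only if there are colours $c(v)$ for its nodes and types for its edges such that the following hold.

- **(a)** Each $c(v)$ belongs to a list that is computable in polynomial time. The list enforces the marks, static tests, Boolean operators, shape names and targets at $v$. It also enforces the rules for $\geqslant_h^{\rightarrow}$ and $\geqslant_h^{\leftarrow}$, applied to the counts recorded in $c(v)$.
- **(b)** The value of each constraint $\geqslant_h p.\phi$ in $c(v)$ agrees with the colours of the nodes in $p(v)$.
- **(c)** The type of each edge $(u,v)$ belongs to a set $T(c(u),c(v))$ that depends only on the two colours.
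- **(d)** The counts recorded in $c(v)$ are the capped numbers of edges of each type and direction at $v$.

Condition (c) covers all rules for edges, because edges differ only in their endpoints and identifiers, and the relevant identifiers can be read from the marks. If $S$ has no references to edge shapes, the two colours determine the value of every edge constraint. Each set $T(\gamma,\gamma')$ then has at most one element.

Partition the order into $w$ chains. A *frame* is a colouring of some of the nodes that uses each colour at most $2\theta$ times in each chain. A colouring of all nodes *extends* the frame if it agrees with the frame, and every other node has $\theta$ frame nodes of its own colour below it and $\theta$ above it in its chain. There are polynomially many frames. Every colouring extends one of them, obtained by keeping the lowest $\theta$ and the highest $\theta$ nodes of each colour in each chain.

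**Lemma 2.** *For colourings $c$ that extend a given frame, the capped number of nodes of colour $\gamma$ in $p(v)$ depends only on $p$, $v$, $\gamma$ and $c(v)$. It can be computed in polynomial time.*

*Proof.* A nonempty walk that ends by following an edge forwards to $u$ can be redirected to any node above $u$, by transitivity. If it ends by following an edge backwards, it can be redirected to any node below $u$. So for every $u\in p(v)\setminus\{v\}$, the set $p(v)$ contains all nodes above $u$ or all nodes below $u$. If such a node $u$ has colour $\gamma$ and is not in the frame, then $p(v)$ contains $\theta$ frame nodes of colour $\gamma$. Hence the capped number does not change when we count only frame nodes and $v$ itself. ∎

Once a frame is fixed, condition (b) and the requirement to extend the frame restrict each node separately. They can therefore be absorbed into the lists of (a).

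**Theorem 2.** *Let $\mathcal C$ have bounded width, and let $S$ have no references to edge shapes. Then $\mathrm{VALID}(\mathcal C,S)$ is decidable in polynomial time.*

*Proof.* Each set $T(\gamma,\gamma')$ has at most one element. So whether (c) and (d) can be met at $v$ depends only on $c(v)$ and the capped numbers of nodes of each colour above and below $v$. By Lemma 2, applied to *precedes* and its inverse, these conditions can also be absorbed into the lists. We try all frames and accept if one of them leaves every list nonempty. ∎

**Theorem 3.** *Let $\mathcal C$ have bounded width and bounded clique-width. Then $\mathrm{VALID}(\mathcal C,S)$ is decidable in polynomial time for every $S$.*

*Proof.* We try all frames. For each frame, it remains to find colours from given lists, and edge types, that satisfy (c) and (d). We use dynamic programming along the decomposition of (F1).

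A *partial solution* on a set $X$ colours its nodes from their lists and gives types satisfying (c) to the edges inside $X$. The *profile* of a node consists of its class of $X$, its colour, and its capped numbers of edges inside $X$ of each type and direction. The *census* of a partial solution records how many nodes have each profile. The number of profiles is bounded by a constant, so there are polynomially many censuses. We compute all attainable censuses for each set in the decomposition. For singletons this is immediate.

Let $X$ be split into $Y$ and $Z$. The presence and direction of an edge between $y\in Y$ and $z\in Z$ depend only on their classes of $Y$ and $Z$. Start from any attainable censuses of $Y$ and $Z$, and regard all nodes of $Y$ as unprocessed. One step does the following.

1. Choose the profile of an unprocessed node $y$.
2. For each profile in $Z$ whose class is adjacent to that of $y$, distribute the nodes with this profile among the edge types allowed by (c).
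3. Update the counts of these nodes and of $y$, and mark $y$ as processed.

The effect on the censuses of $Z$ and of the two parts of $Y$ depends only on the chosen profile and on a constant number of integers. There are thus polynomially many states and transitions, and we can compute all states reachable in $|Y|$ steps. Afterwards we replace each class of $Y$ or $Z$ by the class of $X$ that contains it.

Every partial solution on $X$ arises from such a sequence of steps. Conversely, every sequence can be carried out on any two partial solutions with the initial censuses. We therefore obtain exactly the attainable censuses of $X$. At the root, we accept if some census uses only profiles whose counts agree with their colour. ∎

### 4.2 Lower Bounds

For a node label $A$ and an edge constraint $\psi$, let

$$\mathrm{one}^{\rightarrow}(A,\psi) := \big(A\wedge\exists^{\rightarrow}\psi\wedge\neg\geqslant_2^{\rightarrow}\psi\big)\vee\big(\neg A\wedge\neg\exists^{\rightarrow}\psi\big),$$

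and define $\mathrm{one}^{\leftarrow}$ in the same way. If this constraint has value $1$ at a node, then $\psi$ is Boolean on all its outgoing edges. It holds on exactly one of them if the node has label $A$, and on none otherwise.

With node labels $\mathit{Ch}_1,\dots,\mathit{Ch}_w$ and a node shape name $\mathit{val}$, define the edge constraints

$$\mathrm{same}:=\bigvee_{i\le w}(\Leftarrow \mathit{Ch}_i\ \wedge\Rightarrow \mathit{Ch}_i),\qquad 
\mathrm{agree}:=(\Leftarrow \mathit{val}\ \wedge\Rightarrow \mathit{val})\vee(\Leftarrow\neg \mathit{val}\ \wedge\Rightarrow\neg \mathit{val}).$$

The set $S_w$ consists of the edge shape $\langle \mathit{link},\mathit{link},\bot\rangle$ and the three node shapes $\langle \mathit{val},\mathit{val},\bot\rangle$, $\langle \mathit{sat},\phi_{\mathit{sat}},\mathit{Top}\rangle$ and $\langle \mathit{cell},\phi_{\mathit{cell}},\mathit{Cell}\rangle$, where

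$$\phi_{\mathit{sat}} := (\mathit{Pos}\wedge \mathit{val})\vee(\mathit{Neg}\wedge\neg \mathit{val})\vee\exists^{\leftarrow}(\mathit{link}\wedge\mathrm{same}\ \wedge\Leftarrow \mathit{sat}),$$

$$\begin{aligned}\phi_{\mathit{cell}} := {}&\bigwedge_{j\le w}\mathrm{one}^{\rightarrow}(\mathit{Out}_j,\ \mathit{link}\ \wedge\Rightarrow \mathit{Ch}_j)\ \wedge\ \bigwedge_{i\le w}\mathrm{one}^{\leftarrow}(\mathit{In}_i,\ \mathit{link}\ \wedge\Leftarrow \mathit{Ch}_i)\\ &\wedge\ \forall^{\rightarrow}(\neg \mathit{link}\vee\mathrm{same}\vee\mathrm{agree}).\end{aligned}$$

Capitalised names are node labels. These shapes use no path expressions, properties, identifiers or comparisons.

**Theorem 4.** *Let $\mathcal C$ be a hereditary class of width at most $w$ and unbounded clique-width. Then $\mathrm{VALID}(\mathcal C,S_w)$ is NP-hard under polynomial-time many-one reductions with polynomial advice.*

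*Proof.* Consider a CNF formula with $k$ variables and $m\ge2$ clauses. By adding unused variables and repeating clauses, we may assume that $k$ and $m$ depend only on the input length. By (F2) and Theorem 1, some member of $\mathcal C$ contains a $(k+1,m)$-staircase. Let $Q$ be its suborder from Lemma 1. Then $Q\in\mathcal C$, since $\mathcal C$ is hereditary. The advice is $Q$ together with its rows, columns, grid pairs and chains, which takes $O((km)^2)$ bits.

We build an order graph over $Q$ with the following node labels.

- Every node has the label $\mathit{Cell}$, and the nodes of $C_i$ have $\mathit{Ch}_i$.
- The nodes of $A_{ij}$ have $\mathit{Out}_j$, and those of $B_{ij}$ have $\mathit{In}_i$.
- The node $x^t_q$ has $\mathit{Pos}$ if variable $q$ occurs positively in clause $t$, and $\mathit{Neg}$ if it occurs negatively.
- The nodes of row $k$ have $\mathit{Top}$.

Suppose the formula has a satisfying valuation. Let $\mathit{link}$ hold exactly on the grid pairs, and give $\mathit{val}$ the value of variable $q$ throughout row $q$. Let $\mathit{sat}$ hold at $x^t_q$ exactly if one of the variables $1,\dots,q$ satisfies clause $t$. Let $\mathit{cell}$ hold everywhere. This Boolean assignment is strictly faithful.

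Conversely, take a strictly faithful assignment, so that $\phi_{\mathit{cell}}$ has value $1$ everywhere. The constraints $\mathrm{one}$ make $\mathit{link}$ Boolean on all edges. They also make the links from $C_i$ to $C_j$ a bijection from $A_{ij}$ to $B_{ij}$. Edges lead to larger elements, so by Lemma 1 the links are exactly the grid pairs.

On a horizontal pair, $\mathrm{same}$ has value $0$, so $\mathrm{agree}$ has value $1$. Hence $\mathit{val}$ is Boolean and constant on each row, and defines a valuation of the variables. In each column $t$, the shape $\mathit{sat}$ has value $1$ at $x^t_k$. Consider the lowest node of the column where it has value $1$. The third disjunct of $\phi_{\mathit{sat}}$ refers only to the preceding node of the column, if there is one, so it does not have value $1$ here. One of the first two disjuncts therefore does, and the valuation satisfies clause $t$. ∎

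Theorems 3 and 4 give the dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\mathcal C$ be a hereditary class of orders of bounded width. Then $\mathrm{VALID}(\mathcal C,S)$ is decidable in polynomial time for every $S$ if and only if $\mathcal C$ has bounded clique-width.*

For width two, no advice is needed, and there is a single hard class.

**Corollary 2.** *Let $\mathcal W_2$ be the class of all orders of width at most two. Then $\mathrm{VALID}(\mathcal W_2,S_2)$ is NP-complete. For every hereditary class $\mathcal C\subsetneq\mathcal W_2$ and every $S$, $\mathrm{VALID}(\mathcal C,S)$ is decidable in polynomial time.*

*Proof.* Membership in NP is shown in [22]. For hardness, use the staircase $U_{k+1,m}$ in the proof of Theorem 4; it can be constructed in polynomial time. The second statement follows from Proposition 1 and Theorem 3. ∎

The degree of the polynomial in Theorem 3 depends on $S$. Unless FPT = W[1], no algorithm avoids this dependence, even for width one.

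**Proposition 2.** *Validation of order graphs over linear orders is W[1]-hard when parameterised by the size of $S$.*

*Proof.* Bin packing with all numbers in unary is W[1]-hard when parameterised by the number $b$ of bins [15]. For each item of size $z$, create a block of $z$ consecutive nodes labelled $\mathit{Unit}$. Within each block, label all nodes but the last with $\mathit{Out}$ and all but the first with $\mathit{In}$. Above all blocks, add one node labelled $\mathit{Slot}$ and $\mathit{Bin}_j$ for each unit of capacity of each bin $j$.

Use the edge shape $\mathit{link}$ as before, and write $\mathrm{to}_j$ for $\exists^{\rightarrow}(\mathit{link}\ \wedge\Rightarrow \mathit{Bin}_j)$. One node shape targets $\mathit{Slot}$ and requires $\neg\geqslant_2^{\leftarrow}\mathit{link}$. Another targets $\mathit{Unit}$ and requires

$$\begin{aligned}&\mathrm{one}^{\rightarrow}(\mathit{Out},\ \mathit{link}\ \wedge\Rightarrow \mathit{Unit})\ \wedge\ \mathrm{one}^{\leftarrow}(\mathit{In},\ \mathit{link})\ \wedge\ \mathrm{one}^{\rightarrow}(\mathit{Unit},\ \mathit{link}\ \wedge\Rightarrow \mathit{Slot})\\ &\wedge\ \bigwedge_{j\le b}\big(\neg\mathrm{to}_j\vee\forall^{\rightarrow}(\neg \mathit{link}\ \vee\Rightarrow \mathit{Slot}\ \vee\Rightarrow\mathrm{to}_j)\big).\end{aligned}$$

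As in the last paragraph of the proof of Lemma 1, the first two conjuncts force the links between units to be the successor pairs within blocks. The remaining constraints say that units are linked injectively to slots, and that all units of a block use the same bin. So the graph conforms exactly if a packing exists. The shapes depend only on $b$. ∎

In contrast, without references to edge shapes, conditions (a) to (d) on a linear order form a monadic second-order property of the word of lists. Once the static tests are evaluated, a finite automaton computed from $S$ decides conformance.

## 5 Related Work

The semantics by faithful assignments and the NP-completeness of recursive SHACL are due to Corman et al. [6], and [22] extends both to ProGS. Polynomial cases have been obtained by restricting the shapes [5] or by changing the semantics; see [1] for a recent comparison. We keep the language and its semantics, and restrict the graphs.

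Locally checkable vertex labelling problems are polynomial on graphs given with a decomposition of bounded mim-width [3, 14], and Theorem 2 is in this spirit. The closest lower bound is due to Bergougnoux, Dreier and Jaffke [2, Theorem 1.4]. They show that adding edge set quantifiers to their neighbourhood logic makes model checking NP-hard at bounded mim-width. Their argument uses Max Cut, and hence a global cardinality. Our shapes only count up to two edges at a node, and we classify all hereditary classes of bounded-width orders.

The census technique in Theorem 3 is standard for edge problems on graphs of bounded clique-width [11], and several such problems are W[1]-hard in the clique-width [12]. Forcing a matching inside an order by counting is also the way to define a successor relation in two-variable logic with counting; see [4].

Lozin [19] proved that bipartite permutation graphs form a minimal hereditary class of unbounded clique-width. They are the incomparability graphs of the orders of width at most two, and $U_{k,m}$ corresponds to the universal graphs of [20]. Staircases also resemble the long path property of permutation classes [16]. Dawar and Sankaran [8] interpret grids in known minimal classes of unbounded clique-width. To our knowledge, Theorem 1 is new for $w\ge3$.

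General lower bounds for monadic second-order model checking [13, 18] assume closure under subgraphs and a sufficiently fast growth of treewidth, and [13] also uses advice. Order graphs are not closed under edge deletion, and Theorem 1 makes a growth assumption unnecessary.

## 6 Concluding Remarks

ProGS and SHACL have the same worst-case complexity, but unless P = NP this cannot be strengthened to a statement about each class of graphs. Two chains and one edge shape separate them. Among hereditary classes of orders of bounded width, and unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the two languages are both tractable exactly when the clique-width is bounded.

Three questions remain open. The proof of Theorem 1 gives no explicit bound on $\tau$. We do not know whether the advice in Theorem 4 can be removed for all classes defined by finitely many forbidden suborders. Finally, we have not classified orders of unbounded width.

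## A Proofs

We prove Theorem 1 by contradiction. We pass to a limit of counterexamples and let the cover pairs act on the gaps of its chains. A long orbit of this action would yield a staircase, so all orbits are small. We then show that any two orbits are separated by a finite edge cut, which is incompatible with large treewidth.

We use two standard facts about a compact Hausdorff space [10].

- **(T1)** Its quotient by a closed equivalence relation is compact Hausdorff, and the union of the equivalence classes that meet a closed set is closed.
- **(T2)** If its connected components are singletons, then any two points are separated by a clopen set.

### A.1 The Space of Gaps

Suppose Theorem 1 fails for some $w,k,m$, where we may assume $m\ge2$. For each $n$, take an order $P_n$, partitioned into $w$ chains, that has no $(k,m)$-staircase and whose cover graph has treewidth at least $2n$. Let $W_n$ be a set of $n$ elements given by (F3).

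Let $(P,<,C_1,\dots,C_w,W)$ be an ultraproduct of these structures over a non-principal ultrafilter. By Łoś's theorem:

- $P$ is an infinite order partitioned into the chains $C_i$, and $W$ is infinite;
- $P$ has no $(k,m)$-staircase;
- every nonempty subset of a chain that is first-order definable with parameters has a least and a greatest element.

In particular, each element has a successor and a predecessor in its chain, unless it is the last or first element.

An *interval* is a set $[a,b]=\{x\in C_i : a\le x\le b\}$ with $a,b\in C_i$. A *region* is a finite union of intervals. The regions form a Boolean algebra of subsets of $P$ that contains all singletons.

A *gap* $\xi$ is a partition of a chain into a nonempty initial segment $\xi^-$ without a greatest element and the rest $\xi^+$. Then $\xi^+$ is nonempty and has no least element. The gap *lies in* $[a,b]$ if $a\in\xi^-$ and $b\in\xi^+$. It lies in a region if it lies in an interval contained in that region.

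The regions in which a gap lies form a non-principal ultrafilter of the algebra of regions. Conversely, every such ultrafilter contains one chain $C_i$, and it comes from the gap whose lower part consists of those $a$ for which $[a,\max C_i]$ belongs to it. So the set $\Omega$ of gaps is the Stone space of the algebra with the principal ultrafilters removed. These are isolated points, so $\Omega$ is compact Hausdorff. Its clopen sets form a basis, and they are exactly the sets $\widehat A$ of gaps lying in a region $A$.

For $i\ne j$, let $f_{ij}$ be the partial map that sends $a\in C_i$ to $b\in C_j$ if $a<b$ is a cover pair. There is at most one such $b$. The map is strictly increasing, since $a<a'$ and $f_{ij}(a')\le f_{ij}(a)$ would put $a'$ strictly between $a$ and $f_{ij}(a)$. Let $F$ be the finite family of all maps $f_{ij}$ and their inverses.

For $f\in F$ and gaps $\xi,\eta$, write $\xi\to_f\eta$ if, whenever $\xi$ lies in an interval $I$ and $\eta$ lies in an interval $J$, some $a\in I$ has $f(a)\in J$. By definition, this relation is closed in $\Omega\times\Omega$, and its converse is $\to_{f^{-1}}$.

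**Lemma 3.** *Let $\xi\to_f\eta$. Then $\xi^-\cap\operatorname{dom}f$ is cofinal in $\xi^-$, and its image under $f$ is a cofinal subset of $\eta^-$. In particular, $\eta$ is determined by $\xi$ and $f$.*

*Proof.* Suppose $a\in\xi^-$ and $f(a)\in\eta^+$. Then $\xi$ lies in the interval of elements above $a$, and $\eta$ lies in the interval of elements up to $f(a)$. As $f$ is strictly increasing, it maps nothing from the first interval into the second, a contradiction. So $f$ maps $\xi^-$ into $\eta^-$. Dually, it maps $\xi^+$ into $\eta^+$.

Let $a_0\in\xi^-$. The definable set of all $a\ge a_0$ in $\operatorname{dom}f$ is nonempty because $\xi\to_f\eta$. Let $a$ be its least element. If $a\in\xi^+$, then $\xi$ lies in the interval from $a_0$ to the predecessor of $a$. This interval misses $\operatorname{dom}f$, which is impossible. So $a\in\xi^-$, which proves the first claim.

The same argument for $f^{-1}$ shows that the values of $f$ in $\eta^-$ are cofinal in $\eta^-$. By the first paragraph, their preimages lie in $\xi^-$. ∎

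The relations $\to_f$ thus define a graph on $\Omega$ of degree at most $|F|$. We call the connected components of this graph *orbits*.

### A.2 Orbits Are Small

**Lemma 4.** *The graph on $\Omega$ has no path through $m$ distinct gaps. Hence there is a finite bound $D$ on the size of all orbits.*

*Proof.* Suppose $\xi_1\to_{f_1}\xi_2\to_{f_2}\dots\to_{f_{m-1}}\xi_m$ are distinct gaps. Choose pairwise disjoint intervals $I_t$ with $\xi_t$ lying in $I_t$, and put $H_t=I_t\cap\xi_t^-$.

We construct sequences $z^t_0<z^t_1<\cdots$ in $H_t$, starting from arbitrary elements $z^t_0$. In round $r\ge1$, choose for each $t<m$ an element $u\in H_t$ above $z^t_{r-1}$ such that $f_t(u)\in H_{t+1}$ lies above $z^{t+1}_{r-1}$. This is possible by Lemma 3 and because $f_t$ is increasing. Then choose each $z^t_r\in H_t$ above the elements of $H_t$ used in this round.

Fix $t<m$. If $f_t$ is one of the maps $f_{ij}$, call sequence $t$ *lower* and sequence $t+1$ *upper*. If it is an inverse, exchange these names. Write $(y_r)$ for the lower and $(y'_r)$ for the upper sequence. Round $r$ produced a cover pair $u_r<v_r$ with

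$$y_{r-1}<u_r<y_r\qquad\text{and}\qquad y'_{r-1}<v_r<y'_r .$$

If $q<r$, then $y_q<u_r<v_r<y'_r$. If $q>r$, then $y_q\not<y'_r$, since otherwise $u_q<y_q<y'_r<v_q$ would contradict that $u_q<v_q$ is a cover pair.

Choose integers $d_1,\dots,d_m\ge0$ such that, for each two consecutive sequences, the number of the upper one exceeds that of the lower one by $1$. Put $x^t_q=z^t_{2q+d_t}$ for $1\le q\le k$. For two consecutive columns, the indices being compared have the form $2q+d$ and $2r+d+1$. They are never equal, and the first is smaller exactly if $q\le r$. This gives (S2).

Condition (S1) holds because the intervals $I_t$ are disjoint and each $f_t$ changes the chain. So $P$ has a $(k,m)$-staircase, a contradiction. The bound $D$ follows because the degree is bounded. ∎

### A.3 Orbits Are Separated by Finite Cuts

Write $\xi\sim\eta$ if the two gaps lie in the same orbit. By Lemma 4, $\sim$ is a finite union of compositions of the relations $\to_f$, including the identity. Compositions of closed relations on a compact Hausdorff space are closed, so $\sim$ is closed and (T1) applies. For $Z\subseteq\Omega$, let $[Z]$ be the union of the orbits that meet $Z$.

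**Lemma 5.** *For any two orbits there is a region $A$ such that $\widehat A$ is a union of orbits that contains the first but not the second.*

*Proof.* By (T2), it suffices to show that every topological component of $\Omega/{\sim}$ is a singleton. Let $K\subseteq\Omega$ be the preimage of such a component. It is a closed union of orbits. Suppose that it contains more than one orbit.

A *homomorphism* between orbits is a map that preserves all relations $\to_f$. Every homomorphism from an orbit to itself is bijective. Indeed, as the orbit is finite, some positive power $g$ of the homomorphism is idempotent and therefore fixes a gap. If $g$ fixes $\xi$ and $\xi\to_f\eta$, then $\xi\to_f g(\eta)$, so $g(\eta)=\eta$ by Lemma 3. Hence $g$ is the identity.

By Lemma 4, there are finitely many orbits up to isomorphism. So we can choose an orbit $O\subseteq K$ that is minimal in the following sense: every orbit $O'\subseteq K$ with a homomorphism to $O$ also admits a homomorphism from $O$. Both composites are then bijective. Thus *every homomorphism from an orbit in $K$ to $O$ is bijective*.

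Let $O_2\subseteq K$ be another orbit. Choose pairwise disjoint clopen neighbourhoods $V_\xi$ of the gaps $\xi\in O$ whose union $V$ misses $O_2$. Since the relations $\to_f$ are closed, we can choose them so small that $\to_f$ relates a gap in $V_\xi$ to a gap in $V_\eta$ only if $\xi\to_f\eta$. Sending $V_\xi$ to $\xi$ then maps every orbit inside $V$ homomorphically to $O$. Therefore:

$(*)$ Every orbit contained in $K\cap V$ has exactly one gap in each $V_\xi$.

Fix $\xi_0\in O$. The set $[\Omega\setminus V]$ is closed and misses $\xi_0$, so there is a clopen neighbourhood $J\subseteq V_{\xi_0}$ of $\xi_0$ that misses it. Put $V'=(V\setminus V_{\xi_0})\cup J$.

An orbit in $K$ meets $J$ if and only if it is contained in $V'$. If it meets $J$, it is contained in $V$, and by $(*)$ it has no other gap in $V_{\xi_0}$. If it is contained in $V'$, then by $(*)$ it has a gap in $V_{\xi_0}\cap V'=J$.

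So $K$ is the disjoint union of $K\cap[J]$ and $K\cap[\Omega\setminus V']$. Both are closed unions of orbits. The first contains $O$ and the second contains $O_2$. This contradicts the connectedness of the image of $K$. ∎

**Lemma 6.** *If $A$ is a region and $\widehat A$ is a union of orbits, then only finitely many cover pairs have exactly one element in $A$.*

*Proof.* A cover pair within one chain consists of consecutive elements of that chain, and a region separates only finitely many of these. So if the lemma fails, there is some $f\in F$ for which the set $Y$ of all $a\in A\cap\operatorname{dom}f$ with $f(a)\notin A$ is infinite.

Take a non-principal ultrafilter $\mathcal U$ on $Y$. The regions $R$ with $R\cap Y\in\mathcal U$ form a non-principal ultrafilter, that is, a gap $\xi$. Since $f$ is injective, the regions $R$ with $f^{-1}(R)\cap Y\in\mathcal U$ likewise form a gap $\eta$. Any two members of $\mathcal U$ intersect, so $\xi\to_f\eta$. But $\xi\in\widehat A$ and $\eta\notin\widehat A$, a contradiction. ∎

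### A.4 Proof of Theorem 1

Some chain $C_i$ contains infinitely many elements of $W$. In each $P_n$, split this chain into $D+1$ consecutive parts that share its elements of $W_n$ as evenly as possible. In the ultraproduct, this gives $D+1$ disjoint intervals, each with infinitely many elements of $W$.

For each of these intervals $I$, a non-principal ultrafilter on $W\cap I$ determines a gap in $I$, as in the proof of Lemma 6. Every region in which this gap lies contains infinitely many elements of $W$. By Lemma 4, two of these $D+1$ gaps belong to different orbits.

By Lemmas 5 and 6, there is therefore a region $A$ with two properties. Both $A$ and its complement contain infinitely many elements of $W$. Only a finite number $b$ of cover pairs have exactly one element in $A$.

Let $A$ be a union of $\ell$ intervals. A first-order sentence states that some union of $\ell$ intervals separates at most $b$ cover pairs and has at least $b+1$ elements of $W$ on each side. By Łoś's theorem, this sentence holds in some $P_n$. By the choice of $W_n$, the cover graph of $P_n$ contains $b+1$ vertex-disjoint paths between the two sides. Each of them uses a different separated cover pair. This contradiction proves Theorem 1. ∎
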